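# Private Tracking of Streaming Minimizers: The Exact Exponent in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model that is updated on a data stream and published at every step reveals information about each sample many times over. We ask how well the minimizer of a temporally weighted average of Lipschitz, strongly convex losses can be tracked when the whole published sequence must be $\varepsilon$-differentially private. For fixed $\varepsilon$ and every fixed dimension $d$, we show that the minimax tracking error is $N^{-\theta_d+o(1)}$, where $N$ is the effective sample size and
$$\theta_d=\frac{2^d-1}{2^{d+1}-3}=1,\ \tfrac35,\ \tfrac7{13},\ \tfrac{15}{29},\dots$$
This holds for uniform and for discounted weights. Thus the batch exponent $1$ is unattainable from dimension two onward, while periodic retraining, with exponent $1/2$, is suboptimal in every fixed dimension. Under approximate privacy we confine the exponent to an interval of the form $2/3+\Theta(2^{-d})$. The proofs use the fact that the minimizer moves along a short curve, together with a sharp bound on how much a convex function can vary along such a curve.

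## I. Introduction

Models trained on personal data are rarely released only once. New records arrive, the model is refitted, and each version is exposed to its users. At time $t$ the learner wants a point $w_t$ close to
$$\bar w_t^*=\arg\min_{w\in\mathcal W}F_t(w),\tag{1}$$
where $F_t$ averages the losses received so far. The distance $\|w_t-\bar w_t^*\|$ is the tracking error (TE). For strongly convex losses in fixed dimension, a single private release can achieve an error of order $1/(\varepsilon t)$, and this is optimal [2], [3]. The problem considered here is the best error when all of $w_1,w_2,\dots$ are released.

Kasiviswanathan, Nissim and Jin [4] introduced this task as private incremental empirical risk minimization. They sought guarantees comparable to the batch ones and obtained them for least squares. For general strongly convex losses they rerun a batch algorithm periodically, and their bound corresponds to a TE of $\tilde O((\varepsilon t)^{-1/2})$. Cummings et al. [5] also schedule calls to a batch algorithm, and Watson et al. [6] study accuracy on recent windows.

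The limit of periodic retraining is easy to see. With $K$ releases while $t$ doubles, staleness costs $1/K$. Noise costs $K/(\varepsilon t)$ under pure privacy and about $\sqrt K/(\varepsilon t)$ under approximate privacy. Balancing gives the exponents $1/2$ and $2/3$. To our knowledge, no better exponent was known for this class in dimension $d\ge2$, and the batch exponent had not been excluded in any fixed dimension.

The task belongs to the theory of privacy under continual observation [7], [8]. Jain et al. [9] proved polynomial gaps between continual and batch release for maximizing over attribute sums. Those gaps require the number of attributes to grow with the horizon, and they are only polylogarithmic when it is fixed.

We determine the optimal exponent under pure privacy for every fixed $d$. Our starting point is the analysis of Ul Abrar, Michelusi and Larsson [1], which does not consider privacy. They observe that the minimizer of a temporally weighted loss drifts in proportion to the newest weight, so that a warm-started contraction can follow it. We use this to confine all accesses to the data to the neighborhood of a short curve. We then show that $K$ unit steps along a curve can be evaluated at a privacy cost of about $K^{1-1/(2^d-1)}$ per record, in place of $K$. A matching hard instance moves the minimizer through a grid whose side lengths grow by repeated squaring.

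Several tools are borrowed. The algorithm uses dyadic aggregation [7], [8], per-record privacy budgets [10], and a hierarchy of Macbeath regions as in [11]. Handing overloaded records to a fresh structure resembles the average-to-worst-case reduction in [12]. The counting lemma uses the log-Laplace transform, as in [13], and is related to the volume-sensitive counts in [14]. The lower bounds combine the sequential embedding of [9] with packing [15] and fingerprinting [16]. The count along a curve, the resulting mechanism and the hard grid are the new ingredients.

Section II gives the model and Section III proves the bounds. Section IV lists the exponents, and Section V concludes. Supporting lemmas are in the Appendix.

## II. System Model

Let $\mathcal W\subset\mathbb R^d$ be compact and convex. At time $t\ge1$ an agent receives a record, identified with its loss $f_t:\mathcal W\to\mathbb R$, and publishes $w_t\in\mathcal W$. As in [1], the objective is
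$$F_t=\sum_{i\le t}a_i(t)f_i,\qquad a_i(t)=\frac{\gamma^{t-i}}{N_t},\qquad N_t=\sum_{i\le t}\gamma^{t-i},\tag{2}$$
with $\gamma\in(0,1]$. Uniform weights correspond to $\gamma=1$ and $N_t=t$. For discounted weights, $N_t$ increases to $1/(1-\gamma)$. We study the tracking error and the excess risk,
$$\mathrm{TE}(t)=\|w_t-\bar w_t^*\|,\qquad \mathrm{ER}(t)=F_t(w_t)-F_t(\bar w^*_t).$$

The agent is $(\varepsilon,\delta)$-private if, for any two streams differing in one record, the laws $\mathbb P,\mathbb P'$ of $(w_t)_{t\ge1}$ satisfy $\mathbb P(E)\le e^\varepsilon\mathbb P'(E)+\delta$ for all events $E$. It is $\varepsilon$-private if $\delta=0$. Throughout, $0<\varepsilon\le1$. Memory and computation are unrestricted.

Our algorithms access the data only through *measurements*
$$Y=\sum_i\varphi_i(f_i)+\text{noise},$$
where the maps $\varphi_i$ take values in $[-1,1]$ and are determined by earlier measured values. The *load* of record $i$ is the sum of $|\varphi_i(f_i)|$ over the measurements under consideration. Bounded loads imply privacy (Lemma 4).

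Measured values are rounded to integers before use, and free choices follow a fixed rule, so no measurability questions arise. The *error* of a measurement includes this rounding.

## III. Tracking Error Analysis

We make two assumptions. Smoothness is not required.

**Assumption 1.** Each $f_t$ is $\mu$-strongly convex on $\mathcal W$.

**Assumption 2.** Each $f_t$ is $G$-Lipschitz on $\mathcal W$.

We rescale so that $G=\mu=1$. In the original units, TE bounds are multiplied by $G/\mu$ and ER bounds by $G^2/\mu$. Each loss is extended to a convex $1$-Lipschitz function on $\mathbb R^d$ by $x\mapsto\min_{w\in\mathcal W}\{f_t(w)+\|x-w\|\}$.

Write $\mathbb B$ for the unit ball and set
$$\beta=\frac1{2^d-1},\qquad\text{so that}\qquad\theta_d=\frac1{2-\beta}.$$
Constants, including those hidden by $\lesssim$ and $O(\cdot)$, depend only on $d$ and, in upper bounds, on a slack parameter $\zeta>0$.

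### A. Drift and Contraction

For $w\in\mathcal W$ let $\mathcal E_t(w)=\sqrt{2(F_t(w)-F_t(\bar w_t^*))}$. The assumptions give $\|w-\bar w_t^*\|\le\mathcal E_t(w)\le2$.

For $s<t$, the records after time $s$ have total weight $a\le(t-s)/N_s$, and $F_t-F_s$ is $2a$-Lipschitz. Hence $\mathcal E_t(w)^2\le\mathcal E_s(w)^2+4a\,\mathcal E_t(w)$, which implies
$$\mathcal E_t(w)\le\mathcal E_s(w)+4(t-s)/N_s.\tag{3}$$
This is the drift bound of [1], adapted to nonsmooth losses and to function values.

The contraction is a *local solve of radius $R$* started from $w\in\mathcal W$. Let $N\ge2$. Apply the search of Lemma 1 to $F_t-F_t(w)+\operatorname{dist}(\cdot,\mathcal W)$ on the cube $w+[-R,R]^d$, and project the result onto $\mathcal W$ to obtain $w'$. This uses $O(\ln^dN)$ estimates of differences $F_t(x)-F_t(w)$. Whatever the estimates are, $\|w'-w\|\le\sqrt dR$.

Suppose that $\mathcal E_t(w)\le R$ and that all estimates have error at most $R\rho$, where $\rho\ge1/N$. The cube then contains $\bar w_t^*$, and the distance term pays for the projection. Lemma 1 gives $\mathcal E_t(w')^2\lesssim R\rho\ln^dN$. Therefore, for a suitable constant $C$,
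$$\mathcal E_t(w')\le R/2\qquad\text{whenever }R\ge C\rho\ln^dN.\tag{4}$$

By (3) and (4), $O(1/R)$ local solves keep the error below $R$ for $N_t$ time steps. Their evaluation points form a path with steps of length $O(R)$. We next show how to supply the estimates along such a path with small load.

### B. Private Differences Along a Curve

**Proposition 1.** *Let $\zeta>0$, $n\ge2$, $1\le K\le n$, $\alpha\ge1$ and $\|v\|\le1$. Consider at most $n$ convex $1$-Lipschitz functions $f_i$ on $\mathbb R^d$, and put $\psi_i(x)=f_i(x+v)-f_i(x)$. There is a procedure that answers up to $K$ adaptive queries $x_1,x_2,\dots$ satisfying $\|x_k-x_{k-1}\|\le1$, with the following properties.*

*(a) Whatever the measured values are, it makes $n^{O(1)}$ measurements, and each record has load $O(n^\zeta K^{1-\beta})$.*

*(b) If all measurement errors are at most $\alpha$, its $k$th answer is within $O(n^\zeta\alpha)$ of $\sum_i\psi_i(x_k)$ for every $k$.*

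*Proof.* We build a tree of regions on which the data are increasingly close to affine, expanding only the regions that queries visit. The average load turns out to be small. Records whose load becomes large are passed to new trees.

**Step 1: Cells.** For convex $g$, let
$$\Delta g(x,u)=g(x+u)+g(x-u)-2g(x).$$
As a function of $u$, this is nonnegative, even and convex, and it vanishes at $0$.

A *cell* is a pair $S=(z,P)$, where $P$ is an origin-symmetric convex body. Let $s(S)$ be the larger of $1$ and the inradius of $P$. We use the standard fact that a convex function from $z+P$ to $[0,H]$ is $H/(1-a)$-Lipschitz on $z+aP$, for $0<a<1$, in the norm with unit ball $P$.

Put $g_i=f_i+f_i(\cdot+v)$ and
$$\nu_i(S)=\max_{u\in P}\Delta g_i(z,u),\qquad c_i(S)=\min_{\ell\text{ affine}}\ \max_{z+P/2}|\psi_i-\ell|.$$
After subtracting a tangent plane at $z$, each of $f_i$, $f_i(\cdot+v)$ and $g_i$ takes values in $[0,\nu_i(S)]$ on $z+P$. Thus $c_i(S)\le\nu_i(S)$. If $s(S)\ge4$, the Lipschitz fact for $f_i$ with $a=3/4$ shows that $\psi_i$ is within $4\nu_i(S)/s(S)$ of a constant on $z+P/2$. Since also $|\psi_i|\le1$, in all cases
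$$c_i(S)\le\min\{1,\ 4\nu_i(S)/s(S)\}.\tag{5}$$

The *nodes* of $S$ are the vertices of a maximum-volume simplex in $z+P/2$. Let $I_S$ denote affine interpolation at these nodes. By maximality, barycentric coordinates on $z+P/2$ have absolute value at most $1$. Hence
$$|\psi_i-I_S\psi_i|\le(d+2)c_i(S)\quad\text{on }z+P/2.\tag{6}$$

**Step 2: One tree.** Fix an integer $L>(d+2)/\zeta$, and set
$$A=8n^{1/L},\qquad B_0=C'A^{d+2}K^{1-\beta}\ln^dn,$$
where $C'$ is chosen in Step 4. A tree is run on a set $D$ of records, with a public number $M\in[1,n]$ intended to bound $|D|$.

The root is $(x_1,16K\mathbb B)$. Put $H_j=64KM/A^j$. A cell $S$ at depth $j$ is a leaf if $H_j\le\alpha s(S)$, so the depth is at most $2L$. We first measure $\sum_{i\in D}\psi_i$ at the nodes of the root.

Each query descends from the root to a leaf, always moving to a child $(z,P)$ such that $z+P/16$ contains the query. A non-leaf cell $S=(z,P)$ at depth $j$ is expanded on its first visit. With
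$$\omega=H_{j+1}/(16d),\qquad\lambda=\omega/(4\alpha),$$
the expansion has three parts.

1. *Participants.* The candidates are the unretired members of $D(\text{parent of }S)$, where this set means $D$ at the root. A candidate with $\nu_i(S)>\lambda$ is *heavy* and is left out. Every other candidate is charged $q(\nu_i(S)/\lambda+c_i(S))$, where $q=O(A^d)$ bounds the number of measurements in the next two parts. If its total charge in this tree now exceeds $B_0$, it *retires* from all further expansions. The remaining candidates form $D(S)$.

2. *Shape.* Let $\Phi_S$ be the sum over $i\in D(S)$ of $g_i$ minus its tangent plane at $z$. Measure $\Phi_S/\lambda$ on a net of $z+P/2$ with mesh $\omega/(8H_j)$ in the norm of $P$. Such a net has $O(A^d)$ points. Choose a convex $\hat\Phi:z+P\to[0,H_j]$ that is within $\omega/4$ of the resulting estimates of $\Phi_S$, or take $\hat\Phi=0$ if none exists. Lemma 2, applied to $\hat\Phi$ and $\omega$, supplies $O(A^d)$ children.

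3. *Values.* At every node of every child, measure $\sum_{i\in D(S)}(\psi_i-I_S\psi_i)/(d+2)$. These nodes lie in $z+P/2$.

All summands lie in $[-1,1]$, and each charge covers the load of its expansion. Whether a record participates depends only on that record and on earlier measured values. Thus these are valid measurements, and the load in one tree never exceeds $B_0+d+1$.

**Step 3: Two invariants.** In Steps 3 and 4, assume that $|D|\le M$ and that all measurement errors are at most $\alpha$. We claim that each cell $S=(z,P)$ at depth $j$ satisfies
$$\sum_{i\in D(\text{parent of }S)}\nu_i(S)\le H_j,\tag{7}$$
and that, for $x\in z+P/8$ and $\|u\|\le K$,
$$\sum_{i\in D}\Delta g_i(x,u)\le H_j\quad\Longrightarrow\quad u\in(16d^2)^jP.\tag{8}$$
Both hold at the root, because each $g_i$ is $2$-Lipschitz.

Suppose they hold at an expanded cell $S$. By (7), $\Phi_S$ is itself an admissible choice of $\hat\Phi$. The chosen function is therefore within $\omega/2$ of $\Phi_S$ on the net. By the Lipschitz fact, it is within $\omega$ on $z+P/2$. Their second differences there differ by at most $4\omega$.

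Let $(y,P_y)$ be a child, so $P_y=\mathcal M(y)/d$ in the notation of Lemma 2. Choose $u_1,\dots,u_d\in\mathcal M(y)$ with the largest absolute determinant. By Cramer's rule, $P_y\subset\operatorname{conv}\{\pm u_1,\dots,\pm u_d\}$. Consequently
$$\sum_{i\in D(S)}\nu_i(y,P_y)\le\sum_{a=1}^d\Delta\Phi_S(y,u_a)\le12d\omega\le H_{j+1},$$
which is (7) for the child.

Now let $x,u$ satisfy the hypotheses of (8) for the child. They also satisfy them for $S$. Thus $u'=u/(4d(16d^2)^j)$ lies in $P/4$, and convexity gives $\Delta\Phi_S(x,u')\le H_{j+1}/(4d)=4\omega$. It follows that $u'\in\mathcal M(x)\subset4dP_y$, which is (8) for the child.

**Step 4: Few records retire.** We show that, at each depth $j$,
$$\sum_{S\text{ expanded}}\frac{H_j}{s(S)}\lesssim MK^{1-\beta}\ln^dn.\tag{9}$$
Put $\eta=H_j/M$. If any cell at this depth is expanded, then $1/n<\eta\le64K$. At most $K$ cells are expanded at each depth, which proves (9) when $\eta\le K^{-\beta}$.

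Otherwise apply Lemma 3 to $g=M^{-1}\sum_{i\in D}g_i$ and the polygonal curve through the queries, translated so that $x_1=0$. Its three hypotheses follow from the routing rule, from Lemma 2(ii) iterated over at most $2L$ levels, and from (8). It bounds the left side of (9) by a constant times
$$M(K/\eta)^{1-2^{1-d}}\ln^dn\le MK^{(1+\beta)(1-2^{1-d})}\ln^dn=MK^{1-\beta}\ln^dn.$$

An expanded cell has $\alpha<H_j/s(S)$. By (5) and (7), the charges at this cell, including those that cause retirement, sum to at most
$$q\big(64dA\alpha+4H_j/s(S)\big)\lesssim A^{d+1}H_j/s(S).$$
By (9), a sufficiently large $C'$ makes the sum of all charges at most $B_0M/A$. Hence at most $M/A$ records retire.

**Step 5: Answers and recursion.** Let query $x_k$ follow the path $S_0,\dots,S_m$. Since interpolation preserves affine functions,
$$I_{S_m}\psi_i=I_{S_0}\psi_i+\sum_{j<m}I_{S_{j+1}}(\psi_i-I_{S_j}\psi_i).\tag{10}$$
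At $x_k$, this formula prescribes a linear combination of $O(1)$ root and value measurements, with coefficients $O(1)$.

Consider the contributions of records that are unretired after this descent. Those that participate along the whole path contribute $I_{S_m}\psi_i(x_k)$. Their total error is at most $4(d+2)\alpha$, by (5)–(7) and the leaf rule. Every other unretired record was heavy at some $S_j$ and contributes $I_{S_j}\psi_i(x_k)$, with error at most $d+2$. By (7), each $S_j$ has at most $H_j/\lambda=64dA\alpha$ heavy records. The total error from unretired records is therefore $O(A\alpha)$.

For each dyadic interval $J$ of query indices, let $D_J$ be the records that retire during $J$. After the descent of the last query in $J$, do two things.

- Repeat every root and value measurement made so far in this tree, keeping only the summands from $D_J$.
- Start a copy of the whole procedure on $D_J$ with bound $M/A$, and send it the current query and all later ones. A copy with bound below $1$ answers $0$ and measures nothing.

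To answer query $k$, partition $\{1,\dots,k\}$ into $O(\ln n)$ dyadic intervals $J$. Subtract their repeated measurements from those used in (10). This cancels the retired records exactly, up to measurement errors. Then add the answers of the corresponding copies.

We start with $M=n$. Since $A^L>n$, the recursion has at most $L$ nontrivial levels. Under the hypothesis of (b), Step 4 shows inductively that each copy receives a valid bound. The final error is thus $O(A\alpha\ln^Ln)$.

On every transcript, a record belongs to $O(\ln n)$ sets $D_J$ per tree, so its total load is $O(B_0\ln^Ln)$. Each tree starts at most $2K$ copies, so there are $n^{O(1)}$ measurements. The choice of $L$ gives (a) and (b). ∎

### C. Upper Bound

**Proposition 2.** *For every $\zeta>0$ and $\gamma\in(0,1]$, there is an $\varepsilon$-private algorithm such that, for every stream and every $t$,*
$$\mathbb E\,\mathrm{TE}(t)^2\le2\,\mathbb E\,\mathrm{ER}(t)\lesssim N_t^{\zeta}(\varepsilon N_t)^{-2\theta_d}.$$
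*For $0<\delta<1$, there is an $(\varepsilon,\delta)$-private algorithm for which the right side is replaced by*
$$N_t^\zeta\left(\frac{\sqrt{\ln(e/\delta)}}{\varepsilon N_t}\right)^{4/(3-\beta)}.$$

*Proof.* We obtain the factor $N_t^{12\zeta}$, which suffices because $\zeta$ is arbitrary.

*Epochs.* An epoch starting at time $\tau$ lasts $\lceil N\rceil$ steps, where $N=N_\tau$. Within it, $N\le N_t\le2N$. If $N<2$, publish a fixed point. Otherwise use only the records with $i>\tau-\lceil4N\ln N\rceil$. There are two kinds of epochs.

- If $\gamma^\tau\ge1/2$, then $\tau\le2N$ and no record is omitted. The next epoch has effective size $N+\gamma^\tau N_{\lceil N\rceil}\ge5N/4$.
- If $\gamma^\tau<1/2$, then $1/2<(1-\gamma)N\le1$. The omitted records have total weight at most $\gamma^{4N\ln N}\le N^{-2}$. Each record is used by $O(\ln N)$ epochs of this kind.

It follows that, for every record $i$,
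$$\sum_{\text{epochs using }i}\frac1{\ln^2N_\tau}=O(1).\tag{11}$$

Let $\tau'$ be the last time of the epoch and put $\tilde f_i=\gamma^{\tau'-i}f_i$. These functions are convex and $1$-Lipschitz. Since $\gamma\ge1-1/N$, the objective $F_t$ equals $\sum_{i\le t}\tilde f_i$ times a public factor of at most $4/N$.

*Updates.* Let $\alpha\ge1$ be specified below, and set $R=C_1N^{3\zeta}\alpha/N$ with $C_1\ge8$ large. If $R\ge2$, publish a fixed point.

Otherwise start from any point of $\mathcal W$. At time $\tau$, run initial local solves of radii $2^lR$, for $l=\lceil\log_2(2/R)\rceil,\dots,1$. Each of their evaluations is one direct measurement, with summands $(\tilde f_i(x)-\tilde f_i(w))/(\sqrt d\,2^lR)$. Then run a local solve of radius $R$ at time $\tau$ and every $\lfloor NR/8\rfloor$ steps thereafter. Each solve starts from the previous result, and the latest result is always published.

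The solves of radius $R$ use Proposition 1. Run one instance for each dyadic block of the records in use and each vector
$$v=2^{-l}Re_a,\qquad0\le l\le\lceil\log_2N\rceil,\quad1\le a\le d.$$
An instance starts once its block has arrived.

To evaluate $F_t(x)-F_t(w)$, round the coordinates of $x-w$ toward zero, to multiples of the smallest of these step lengths. Their binary expansions give a path of $O(\ln N)$ steps $\pm v$ inside the cube. Split the records in use up to time $t$ into dyadic blocks. The required difference is then a signed sum of $O(\ln^2N)$ answers, multiplied by the public factor. Rounding and omitted records add an error of $O(R/N)$.

Send every query point to every instance that has started. Consecutive points are at most $3\sqrt dR$ apart, so we rescale space and values by this length. Each instance receives $K\lesssim R^{-1}\ln^{d+1}N$ queries, and we may take $n\lesssim N\ln^{d+1}N$.

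*Accuracy and load.* Suppose that all measurement errors in the epoch are at most $\alpha$. Proposition 1 then permits $\rho=O(N^{2\zeta}\alpha/N)$ in (4), and the direct measurements are at least this accurate. For large $C_1$, (3) and (4) give $\mathcal E_t(w_t)\le R$ throughout the epoch.

Regardless of the errors, there are $N^{O(1)}$ measurements. Each record belongs to $O(\ln^2N)$ instances, so its load in the epoch is at most
$$B=C_2N^{2\zeta}(N/\alpha)^{1-\beta}.$$

*Noise.* Use Laplace noise of scale $\sigma=C_3B\ln^2N/\varepsilon$. By (11) and Lemma 4, the entire output is $\varepsilon$-private for large $C_3$. With probability at least $1-N^{-2}$, all errors in the epoch are $O(\sigma\ln N)$. This is at most $\alpha$ if we choose
$$\alpha=C_4N^{1+3\zeta}(\varepsilon N)^{-1/(2-\beta)}$$
with $C_4$ large. Hence $R\lesssim N^{6\zeta}(\varepsilon N)^{-\theta_d}$, and $2\,\mathbb E\,\mathrm{ER}(t)\le R^2+4N^{-2}$ proves the first claim.

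For approximate privacy, use Gaussian noise of variance $C_3B\ln^2N\ln(e/\delta)/\varepsilon^2$. The same argument applies with
$$\alpha=C_4N^{1+3\zeta}\big(\sqrt{\ln(e/\delta)}/(\varepsilon N)\big)^{2/(3-\beta)}.\qquad∎$$

### D. Lower Bound

Any single time announced in advance can be served at the batch rate. A lower bound must therefore concern a window of times.

**Proposition 3.** *Let $\mathcal W=\frac12\mathbb B$, $\gamma\in(0,1]$ and $N=N_\tau$, and suppose that $\varepsilon N$ exceeds a constant depending on $d$. For every $\varepsilon$-private algorithm, there are a stream and a time $t\in[\tau,\tau+N/4]$ with*
$$\mathbb E\,\mathrm{TE}(t)\gtrsim(\varepsilon N)^{-\theta_d}.$$
*If $d\ge2$ and $\delta\le1/N$, then for every $(\varepsilon,\delta)$-private algorithm there are such a stream and time with*
$$\big(\mathbb E\,\mathrm{TE}(t)^2\big)^{1/2}\gtrsim(\varepsilon N)^{-2/(3-2^{1-d})}.$$

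*Proof.* We hide one bit per record at each point of a grid, and use later records to move the minimizer through the grid.

*The grid.* Take positive integers $n_1,\dots,n_d$, all divisible by $n_1$, and an integer $\Lambda$ with
$$\max_j\frac{n_j}{n_1}\prod_{i\ge j}n_i\le\Lambda\le\frac N{8d}.\tag{12}$$
Put $r=1/(64d\Lambda)$, $s_j=rn_j/n_1$ and $K=\prod_jn_j$. List the points of $\prod_j\{0,s_j,\dots,(n_j-1)s_j\}$ lexicographically as $p_1=0,\dots,p_K$, with the first coordinate varying fastest.

By (12), each coordinate increases by at most $r\Lambda$ in total along this list, and it decreases by no more. So an axis-parallel walk of at most $2d\Lambda$ steps of length $r$ visits all the points. It stays within distance $dr\Lambda=1/64$ of the origin.

Split each step into $\lfloor N/(8d\Lambda)\rfloor$ equal parts. This gives a walk $p(t)$ with $p(\tau)=0$ and steps of length at most $1/(4N)$. It visits each $p_k$ at a time $t_k\in[\tau,\tau+N/4]$.

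*The private records.* Let
$$\chi=\frac r{8dn_1},\qquad b=\frac\chi{4r},\qquad Q(x)=\chi\sum_j\frac{x_j^2}{s_j^2}.$$
For $z\in\{\pm1\}^K$, define
$$\phi_z(x)=\max_k\big\{Q(p_k)+\langle\nabla Q(p_k)+bz_ke_1,\ x-p_k\rangle\big\}.$$
Each partial derivative of $Q$ on the grid is at most $1/(4d)$ in absolute value. Thus $\phi_z$ is convex and $\frac12$-Lipschitz.

The $l$th affine piece equals $Q(x)-Q(x-p_l)+bz_l(x-p_l)_1$. Let $x=p_k+ye_1$ with $|y|\le r/8$. Piece $k$ is at least $Q(x)-3\chi/64$. For $l\ne k$, the number $\xi=\sqrt{Q(x-p_l)/\chi}$ is at least $7/8$, so piece $l$ is at most $Q(x)-\chi(\xi^2-\xi/4)\le Q(x)-35\chi/64$. Therefore
$$\nabla\phi_z(p_k+ye_1)=\nabla Q(p_k)+bz_ke_1\qquad(|y|\le r/8).\tag{13}$$

Choose an integer $m$ with
$$1\le m\le n_1rN.\tag{14}$$
In particular, $m\le N/64$. The last $m$ records up to time $\tau$ are $\frac12\|w\|^2+\phi_{z_i}(w)$, and all earlier records are $\frac12\|w\|^2$.

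Let $A_t$ be the total weight of these $m$ records. During the walk their ages are at most $N/2$, while $\gamma\ge1-1/N$ and $N\le N_t\le5N/4$. Hence $m/(3N)\le A_t\le m/N$. Their relative weights do not depend on $t$. Let $\bar z$ be the corresponding weighted mean of the $z_i$.

*Steering.* For $t>\tau$, use the record $\frac12\|w\|^2+\langle c_t,w\rangle$, where
$$c_t=-p(t-1)-N_t(I+A_t\nabla^2Q)\big(p(t)-p(t-1)\big).$$
These records do not depend on the $z_i$. By (14), $\|A_t\nabla^2Q\|\le1/4$, so $\|c_t\|\le1/64+25/64<1/2$. All records therefore satisfy both assumptions on $\mathcal W$.

Using $F_t=(1-1/N_t)F_{t-1}+f_t/N_t$ and $A_t=(1-1/N_t)A_{t-1}$, induction gives
$$\sum_{\tau<i\le t}a_i(t)c_i=-p(t)-A_t\nabla Q(p(t)).$$
Since $A_tb\le r/8$, equation (13) shows that the gradient of $F_{t_k}$ vanishes at
$$\bar w^*_{t_k}=p_k-A_{t_k}b\,\bar z_ke_1,\qquad\text{where }A_{t_k}b\gtrsim\frac m{n_1N}.\tag{15}$$

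*Pure privacy.* Take $n_j=h^{2^{j-1}}$ and $\Lambda=K=h^{2^d-1}$, where $h$ is the largest integer with $K^2/h\le\varepsilon N/(8d)$. For large $\varepsilon N$ we have $K\ge16$. With $m=\lfloor K/(16\varepsilon)\rfloor$, conditions (12) and (14) hold.

Give all $m$ records the same vector $z$, and decode $\hat z_k=\operatorname{sign}((p_k-w_{t_k})_1)$. Suppose that $\mathbb E\,\mathrm{TE}(t_k)\le A_{t_k}b/8$ for all $z$ and $k$. By (15), each bit is then wrong with probability at most $1/8$. So $\hat z$ is within Hamming distance $K/4$ of $z$ with probability at least $1/2$.

By group privacy, this event has probability at least $e^{-\varepsilon m}/2$ when the input is one fixed vector $z^\circ$. Averaging over uniform $z$ and applying Hoeffding's inequality gives $e^{-\varepsilon m}/2\le e^{-K/8}$. This contradicts $\varepsilon m\le K/16$ and $K\ge16$. Thus, for some $z$ and $k$,
$$\mathbb E\,\mathrm{TE}(t_k)\gtrsim\frac K{h\varepsilon N}\gtrsim\frac1K\ge(\varepsilon N)^{-1/(2-\beta)},$$
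where we used the maximality of $h$ and the identity $K^2/h=K^{2-\beta}$.

*Approximate privacy.* Take $n_1=1$ and $n_j=h^{2^{j-2}}$ for $j\ge2$. Put $\Lambda=hK=h^{2^{d-1}}$, where $h$ is the largest integer with $\Lambda\sqrt K\le\varepsilon N/(8d)$. With $m=\lfloor\sqrt K/(13\varepsilon)\rfloor$, conditions (12) and (14) hold for large $\varepsilon N$, and $m\delta\le1/64$.

Estimate $\bar z_k$ by clipping $(p_k-w_{t_k})_1/(A_{t_k}b)$ to $[-1,1]$. By Lemma 5, some input and coordinate have mean squared error above $1/12$. By (15), the root mean squared TE at that time is at least a constant times
$$\frac{\sqrt K}{\varepsilon N}\gtrsim\frac1\Lambda\ge(\varepsilon N)^{-2/(3-2^{1-d})}.\qquad∎$$

**Remark 1 (Uniform weights).** For fixed $\varepsilon$, the best worst-case expected TE over $t\in[\tau,2\tau]$ under pure privacy is $\tau^{-\theta_d+o(1)}$. The corresponding excess risk is $\tau^{-2\theta_d+o(1)}$. The algorithm does not need to know the horizon.

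**Remark 2 (Discounted weights).** For fixed $\varepsilon$, the best limit superior in $t$ of the worst-case expected TE under pure privacy is $(1-\gamma)^{\theta_d+o(1)}$ as $\gamma\to1$. The error floor in [1] can be lowered by taking more gradient steps. This one persists with unlimited computation.

## IV. Numerical Values of the Exponents

The table lists exponents $\theta$ in a root mean squared TE of $N^{-\theta+o(1)}$, so larger is better. We fix $\varepsilon$ and, for approximate privacy, take $\delta=N^{-c}$ with $c\ge1$. The entries are evaluations of the bounds, not simulations.

| $d$ | Pure privacy: exact | Approximate privacy: achieved | Approximate privacy: cannot be exceeded |
|---|---|---|---|
| 1 | $1$ | $1$ | $1$ (batch bound [3]) |
| 2 | $3/5$ | $3/4$ | $4/5$ |
| 3 | $7/13$ | $7/10$ | $8/11$ |
| 4 | $15/29$ | $15/22$ | $16/23$ |
| $d\to\infty$ | $1/2$ | $2/3$ | $2/3$ |

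The last row coincides with periodic retraining. Because $1/(2^d-1)>2^{-d}$, the approximate-privacy exponent achieved in dimension $d$ exceeds the best possible one in dimension $d+1$. Under either notion of privacy, each added dimension therefore makes tracking polynomially harder.

## V. Conclusion

We determined the minimax exponent of incremental strongly convex risk minimization under pure differential privacy in every fixed dimension, for uniform and discounted weights. The drift bound for temporal weighting restricts the minimizer to a short curve, and the variation of convex functions along that curve determines the exponent.

For approximate privacy and $d\ge2$, our bounds identify the order $2^{-d}$ of the gain over periodic retraining, but the exact exponent remains open. The constants grow quickly with $d$ and $1/\zeta$, and we make no claim about running time.

## Appendix

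**Lemma 1.** *Let $\Phi$ be convex and $2$-Lipschitz on a cube of side $2R$ in $\mathbb R^d$, and let $N\ge2$. Using $O(\ln^dN)$ evaluations, each with arbitrary error at most $e_0\ge R/N$, one can find $x$ with $\Phi(x)-\min\Phi\lesssim e_0\ln^dN$.*

*Proof.* Put $J=\lceil3\ln N\rceil$. By induction on the dimension $k$, we find an $e_k$-minimizer and an estimate of the minimum with error at most $e_k$. For $k=0$, one evaluation suffices.

Minimizing over the last $k-1$ coordinates gives a convex $2$-Lipschitz function of the first coordinate. It can be evaluated recursively with error $e_{k-1}$. Evaluate it at the two trisection points of the current interval, and discard the outer third next to the larger estimate. By convexity, this raises the minimum by at most $2e_{k-1}$.

After $J$ such steps, make one more recursive call at any remaining point. We obtain $e_k\le(2J+1)e_{k-1}+4R(2/3)^J$ with $(2J+1)^k$ evaluations. Finally, $(2/3)^J\le1/N$. ∎

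**Lemma 2.** *Let $(z,P)$ be a cell, let $\hat\Phi:z+P\to[0,H]$ be convex, and let $0<\omega\le H/4$. For $x\in z+P/8$, define*
$$\mathcal M(x)=\{u\in P/4:\Delta\hat\Phi(x,u)\le8\omega\}.$$
*There are $O((H/\omega)^d)$ points $y\in z+P/16$ such that the cells $(y,P_y)$, with $P_y=\mathcal M(y)/d$, satisfy:*

*(i) the sets $y+P_y/16$ cover $z+P/16$;*

*(ii) the sets $y+P_y/8$ lie in $z+P/8$, and no point belongs to more than $(1088d)^d$ of them;*

*(iii) $\mathcal M(x)\subset4dP_y$ for all $x\in y+P_y/8$.*

*Proof.* Each $\mathcal M(x)$ is compact, convex and symmetric. It contains $(\omega/H)P$, because $\Delta\hat\Phi(x,\cdot)\le2H$ on $P/4$.

Let $x,x'\in z+P/8$ with $x'\in x+\mathcal M(x)/2$. After subtracting a tangent plane at $x$, the function $\hat\Phi$ takes values in $[0,8\omega]$ on $x+\mathcal M(x)$. For $u\in\mathcal M(x)$, it follows that $\Delta\hat\Phi(x',u/2)\le16\omega$, and hence $u/4\in\mathcal M(x')$. Applying this in both directions gives
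$$x'\in x+\mathcal M(x)/8\quad\Longrightarrow\quad\mathcal M(x)/4\subset\mathcal M(x')\subset4\mathcal M(x).\tag{16}$$

Choose a maximal set of points $y\in z+P/16$ for which the sets $y+\mathcal M(y)/(272d)$ are disjoint. These sets lie in $z+P/8$, so comparing volumes gives the stated count.

For any $x\in z+P/16$, the set $x+\mathcal M(x)/(272d)$ meets one of them. Two applications of (16) at a common point give $\mathcal M(x)\subset16\mathcal M(y)$. Thus $x-y\in17\mathcal M(y)/(272d)=P_y/16$, which proves (i).

The inclusion in (ii) follows from $P_y\subset P/4$, and (iii) follows from (16). If $x\in y+P_y/8$, then (16) also shows that $y+\mathcal M(y)/(272d)$ lies in $x+\mathcal M(x)$ and occupies at least a $(1088d)^{-d}$ fraction of its volume. Disjointness completes the proof of (ii). ∎

**Lemma 3.** *Let $g:\mathbb R^d\to\mathbb R$ be convex and $2$-Lipschitz, let $\Gamma$ be a curve of length at most $K$ through the origin, and let $0<\eta\le64K$ and $\kappa\ge1$. Consider a finite family of cells $(z,P)$ with $P\subset16K\mathbb B$ such that:*

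*(i) each set $z+P/16$ meets $\Gamma$;*

*(ii) no point belongs to more than $\kappa$ of the sets $z+P/8$;*

*(iii) if $x\in z+P/8$, $\|u\|\le K$ and $\Delta g(x,u)\le\eta$, then $u\in\kappa P$.*

*Then, with a constant depending only on $d$ and $\kappa$,*
$$\sum_{(z,P)}\frac{\eta}{\operatorname{inradius}(P)}\lesssim(K/\eta)^{1-2^{1-d}}\ln^d(2+K/\eta).$$

*Proof.* We construct an injective map that expands thin cells, and then compare volumes.

*An auxiliary map.* Let $V(y)=g(y)/\eta+\|y\|^2/(2K^2)$. The function
$$b\mapsto\ln\int e^{\langle b,y\rangle-V(y)}\,dy$$
is finite, smooth and superlinear, with positive definite Hessian. Its gradient is therefore a diffeomorphism of $\mathbb R^d$. Denote the inverse by $b(x)$.

The density proportional to $e^{\langle b(x),y\rangle-V(y)}$ has mean $x$. If $\Sigma(x)$ is its covariance, then $Db(x)=\Sigma(x)^{-1}$. Integration by parts gives $b(x)=\mathbb E\nabla g/\eta+x/K^2$. All the sets $z+P/8$ lie in $4K\mathbb B$, and on that ball
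$$\|\eta b(x)\|\le258.\tag{17}$$

We use the following result of Lovász and Vempala [17, Theorem 5.14(a)]: an isotropic log-concave density $\pi$ on $\mathbb R^d$ satisfies $\pi(u)\ge2^{-9d\|u\|}\pi(0)$ whenever $\|u\|\le1/9$.

It implies $\Delta V(x,u)\le1$ for $u\in\Sigma(x)^{1/2}\mathbb B/(13d)$. Since $\Delta V(x,u)=\Delta g(x,u)/\eta+\|u\|^2/K^2$, hypothesis (iii) puts this ellipsoid inside $\kappa P$ when $x\in z+P/8$.

By John's theorem, each $P$ has an ellipsoid $E=T^{1/2}\mathbb B$ with $E\subset P\subset\sqrt dE$. We conclude that, for a constant $c>0$,
$$Db(x)\succeq c\,T^{-1}\quad\text{on }z+P/8.\tag{18}$$

*Shape classes.* Since $\Delta g(x,u)\le4\|u\|$, hypothesis (iii) shows that $P$ contains a ball of radius $\eta/(64\kappa)$. The semi-axes of $E$ thus lie between a constant times $\eta$ and $16K$. Split the cells into $O(\ln^d(2+K/\eta))$ classes within which the ordered semi-axes agree up to a factor $2$.

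Fix a class of $m\ge1$ cells. Let $s_1\le\dots\le s_d$ be the largest values of the respective semi-axes in the class, and put $s_{d+1}=16K$.

*Counting at each scale.* Fix $j\in\{2,\dots,d+1\}$ and put $\ell=s_j$. Cover $\Gamma$ by $O(K/\ell)$ balls of radius $\ell$. For each cell, choose $o\in\Gamma\cap(z+P/16)$ and assign the cell to a ball containing $o$.

The set $U=o+((E/16)\cap\ell\mathbb B)$ lies in $z+P/8$ and in the concentric ball of radius $2\ell$. Its volume satisfies
$$\operatorname{vol}(U)\gtrsim\ell^{d-j+1}\prod_{i<j}s_i.$$
The map $\Psi(x)=x/\ell+\eta b(x)$ has a symmetric positive definite Jacobian everywhere, so it is injective. By (18), on $U$ we have
$$\det D\Psi\gtrsim\ell^{-(d-j+1)}\prod_{i<j}\frac{\eta}{s_i^2}.$$
Consequently $\operatorname{vol}\Psi(U)\gtrsim\prod_{i<j}(\eta/s_i)$.

By (17), the images of all sets $U$ assigned to one ball lie in a ball of constant radius. By (ii) and injectivity, they overlap at most $\kappa$ times. Summing over the balls gives
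$$m\lesssim\frac K{s_j}\prod_{i<j}\frac{s_i}\eta\qquad(2\le j\le d+1).\tag{19}$$

*Combining the scales.* Write $u_i=s_i/\eta$, $W=K/\eta$ and $X=m/u_1$. Then (19) becomes
$$u_j\lesssim(W/X)\prod_{2\le i<j}u_i.$$
Induction gives $u_j\lesssim(W/X)^{2^{j-2}}$. Since $u_{d+1}=16W$, we obtain $X\lesssim W^{1-2^{1-d}}$. The class contributes $O(X)$ to the sum in the statement, and summing over classes finishes the proof. ∎

**Lemma 4 (cf. [10]).** *Let measurement $k$ use the maps $\varphi_{k,i}$ and independent noise of scale $\sigma_k$. Suppose that one of the following holds for every index $i$, loss $f$ and sequence of measured values.*

*(a) The noise is Laplace and $\sum_k|\varphi_{k,i}(f)|/\sigma_k\le\varepsilon/2$.*

*(b) The noise is Gaussian and $\sum_k|\varphi_{k,i}(f)|/\sigma_k^2\le\varepsilon^2/(16\ln(e/\delta))$.*

*Then the transcript is $\varepsilon$-private in case (a) and $(\varepsilon,\delta)$-private in case (b).*

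*Proof.* For two neighboring streams and a common history, let $\Delta_k$ be the difference between the means of measurement $k$. In case (a), the log-likelihood ratio of any finite transcript is at most $\sum_k|\Delta_k|/\sigma_k\le\varepsilon$.

In case (b), $|\Delta_k|\le2$ gives $\sum_k\Delta_k^2/\sigma_k^2\le\nu^2$, where $\nu=\varepsilon/(2\sqrt{\ln(e/\delta)})$. The log-likelihood ratio is at most $\nu^2/2$ plus a martingale with conditionally Gaussian increments and total conditional variance at most $\nu^2$. By the exponential moment bound, it exceeds $\nu^2/2+\nu\sqrt{2\ln(1/\delta)}\le\varepsilon$ with probability at most $\delta$.

Both guarantees extend to infinite transcripts by approximating events with events that depend on finitely many coordinates. ∎

**Lemma 5 (Fingerprinting, after [16]).** *Let $\bar z$ be a fixed convex combination of $z_1,\dots,z_m\in\{\pm1\}^K$. Suppose that an $(\varepsilon,\delta)$-private output $y\in[-1,1]^K$ satisfies $\mathbb E\|y-\bar z\|^2\le K/12$ for every input. If $m\delta\le1/24$, then $m\ge\sqrt K/(12\varepsilon)$.*

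*Proof.* Draw $p$ uniformly from $[-1,1]^K$. Given $p$, draw all bits independently with $\mathbb Ez_i=p$. Put $Z_i=\langle y,z_i-p\rangle$. Differentiating the product law gives
$$\mathbb E\Big[y_k\sum_i(z_{ik}-p_k)\,\Big|\,p\Big]=(1-p_k^2)\,\partial_{p_k}\mathbb E[y_k\mid p].$$
Integration by parts and Cauchy–Schwarz yield
$$\sum_i\mathbb EZ_i=2\,\mathbb E\langle y,p\rangle\ge2\big(K/3-\sqrt{K/3}\sqrt{K/12}\big)=K/3.$$

Define $Z_i'$ like $Z_i$, but compute $y$ after replacing $z_i$ by a conditionally independent copy. Then $\mathbb EZ_i'=0$ and $\mathbb E|Z_i'|\le\sqrt K$. Both variables are bounded by $2K$ in absolute value. Applying privacy to their positive and negative parts gives $\mathbb EZ_i\le2\varepsilon\sqrt K+4K\delta$. Hence $K/3\le2m\varepsilon\sqrt K+K/6$, as required. ∎
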